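\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1}\quad}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\begin{document}
\begin{center}
{\LARGE\bf The Number of Outcomes Needed\par
to Attain the Cram\'er-Rao type Bound\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For an $n$-parameter model of strictly positive states on $\C^d$, the attainable Cram\'er-Rao type bound is known to be reached by a measurement with at most $d^2+n(n+1)/2-1$ outcomes. We prove that this number cannot be lowered, even by one, when $n\ge6$ and $d\ge3\cdot10^6\sqrt n$. For $n=d^2-1$ the worst case is smaller and equals $d^4/4+O(d^3)$. The examples are built from Lagrange multipliers of Hayashi's linear program.
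\end{abstract}

\section{Introduction}
In a quantum model with several parameters, there is usually no smallest covariance matrix among the locally unbiased measurements. One fixes a positive weight $g$ and minimizes the weighted trace of the covariance. The minimum is the attainable Cram\'er-Rao type bound. Hayashi expressed it as an infinite dimensional linear program, and showed that in a spin $1/2$ system a random choice among $n$ simple measurements is optimal. See Ref.~\cite{H}, and also Refs.~\cite{Na,GM}. The same kind of measurement is optimal in spin factors~\cite{Ys}. In these cases $2n$ outcomes are enough. This paper asks how many outcomes may be needed for $n$ parameters in dimension $d$.

Several upper bounds are known. Fujiwara~\cite{F} obtained $d^2+n(n+1)$, and Hayashi and Ouyang~\cite{HO} derived another bound by conic programming. The best one is due to Yamagata~\cite{Y}:
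\begin{equation}\label{v}
v(n,d):=d^2+\frac{n(n+1)}2-1 .
\end{equation}
It serves to limit the search space in numerical optimization~\cite{YI}. An extreme measurement has at most $d^2$ outcomes~\cite{CDS}, and $d^2$ outcomes suffice in Bayesian estimation. Ref.~\cite{Y} leaves open the exact number in the locally unbiased problem, and in particular whether the term $n(n+1)/2-1$ is necessary.

We show that all of it is necessary. If $n\ge6$ and $d\ge3\cdot10^6\sqrt n$, then for some strictly positive model and some $g>0$, every optimal measurement has at least $v(n,d)$ outcomes. Since every model satisfies $d>\sqrt n$, the condition on $d$ is best possible up to the constant, which we have not optimized.

Finite zero sets of nonnegative polynomials have been used before to bound numbers of atoms from below, in moment problems~\cite{RS,DK} and for separable states~\cite{HK}. We borrow this idea. Two difficulties are special to the present problem. The polynomial must be a Lagrange multiplier for a positive weight, and the moments must satisfy only one linear relation on its zeros.

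In \S\ref{s2}, the problem is formulated and the upper bounds are given.

In \S\ref{s3}, Lagrange multipliers are turned into lower bounds.

In \S\ref{s4}, we study an explicit multiplier whose zeros are the sign vectors. It already yields a model on $\C^7$ which needs more than $d^2$ outcomes.

In \S\ref{s5}, the sharpness of (\ref{v}) is proved. One step uses the uniform position principle of algebraic geometry and is carried out in the Appendices.

In \S\ref{s6}, we show that the worst case for $n=d^2-1$ is $d^4/4+O(d^3)$, about half of (\ref{v}).

For a real symmetric matrix $\Gamma$ we write $\Gamma(x):=x^{T}\Gamma x$. All measures are nonnegative.

\section{Locally unbiased measurements and their outcomes}\label{s2}
Only the first order data of a model at one point matter. So a {\it model} consists of a density matrix $\rho>0$ on $\C^d$ and linearly independent traceless Hermitian matrices $D_1,\dots,D_n$. These data are realized by the family $\rho+\sum_j\theta_jD_j$ at $\theta=0$.

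\begin{defi}\rm
A POVM $M$ on $\R^n$ is {\it locally unbiased} if
\[
\int\xi\,\tr\rho M(d\xi)=0,\qquad \int\xi_i\,\tr D_jM(d\xi)=\delta_{ij}.
\]
Its {\it deviation} for a weight $g>0$ is $\int g(\xi)\tr\rho M(d\xi)$. It is {\it optimal} if it has the least deviation among locally unbiased measurements. Its {\it outcomes} are the points of its support.
\end{defi}

\begin{defi}\rm
$N(n,d)$ is the least number $K$ such that, for every $n$-parameter model on $\C^d$ and every $g>0$, some optimal measurement has at most $K$ outcomes.
\end{defi}
No condition is imposed on the ranks of the effects.

We recall some standard facts. By Richter's theorem~\cite{Ri}, finitely many integrals against a measure are reproduced by a finitely supported measure. Hence the infimum of the deviation can be taken over finite POVMs. A finite POVM $\{M_k\}$ has the Fisher matrix
\[
F_{ij}=\sum_k\frac{\tr D_iM_k\ \tr D_jM_k}{\tr\rho M_k},
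\]
where zero effects contribute nothing. The best locally unbiased assignment of values $\xi_k$ has deviation $\tr gF^{-1}$, which is read as $\infty$ if $F$ is singular. Splitting the effects into rank one parts does not decrease $F$.

Since $\rho>0$, $F$ is continuous on the compact set of POVMs with $K$ effects. So if no optimal measurement has at most $K$ outcomes, such measurements do not even approach the bound.

For any $\rho>0$, normalized or not, put
\[
X:=\{P=|\psi\rangle\langle\psi| : \langle\psi|\rho|\psi\rangle=1\},\qquad
\cA:=\{X\ni P\mapsto\tr HP : H=H^*\}.
\]
The set $X$ is a compact projective space. A {\it line} in $X$ is the set of all $P$ with $\psi$ in a fixed two dimensional subspace. The space $\cA$ has dimension $d^2$ and contains the constants. We identify it with the space of Hermitian forms in $\psi$. For $x\in\cA^n$ put
\[
\Phi_x(P):=\bigl(P,\ x(P)x(P)^T\bigr).
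\]
Given a model, let $x_j(P)=\tr D_jP$. A finitely supported measure $\mu$ on $X$ with $\int\Phi_x\,d\mu=(I,F)$ is a probability measure, and it describes the rank one POVM $\{\mu(P)P\}$ with Fisher matrix $F$.

\begin{prop}\label{upper}
$N(n,d)\le\min\{v(n,d),\ d^2(d+1)^2/4\}$.
\end{prop}
\begin{pf}
The convex hull of $\Phi_x(X)$ is compact, so an optimal $\mu$ exists. The bound $v(n,d)$ is Corollary 4 of Ref.~\cite{Y}.

For the other bound, $\Phi_x(P)$ is a linear function of $P\otimes P$, because $\tr\rho P=1$. Now $P\otimes P$ is a Hermitian operator on the symmetric subspace, which has dimension $d(d+1)/2$. Carath\'eodory's theorem for cones gives the result.
\end{pf}

\begin{lem}\label{mono}
If $n<d^2-1$, then $N(n,d)\le N(n+1,d)$.
\end{lem}
\begin{pf}
Take an $n$-parameter model, a weight $g$, and an optimal finite POVM $M$ with Fisher matrix $F$. Add a direction $D_{n+1}$. After subtracting from it a combination of $D_1,\dots,D_n$, the enlarged Fisher matrix of $M$ is block diagonal. Let $C_\epsilon$ be the least deviation of the enlarged model for the weight $g\oplus\epsilon$.

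Use an informationally complete POVM with probability $t$, and $M$ otherwise. In the resulting Fisher matrix, the off-diagonal block is $O(t)$ and the last diagonal entry is at least a positive multiple of $t$. So the upper left block of the inverse tends to $F^{-1}$ as $t\to0$. Therefore $\limsup_{\epsilon\to0}C_\epsilon\le\tr gF^{-1}$.

Let $M_\epsilon$ attain $C_\epsilon$ with at most $N(n+1,d)$ effects. Its Fisher matrix $F_\epsilon$ for the original model satisfies $\tr gF_\epsilon^{-1}\le C_\epsilon$. Hence any limit point of $M_\epsilon$ is optimal for the original model.
\end{pf}

\section{Linear programming approach to lower bounds}\label{s3}
We use the optimality criterion of Ref.~\cite{H}, \S5, in the reverse direction. The multiplier is chosen first, and the model and the weight are fitted to it.

\begin{lem}\label{cert}
Let $x\in\cA^n$, $s\in\cA$ and $G>0$. Assume that $p:=s-G(x)$ is nonnegative on $X$, and that there is no line on which $p=0$ and $x$ is constant. Let $\mu$ be a finitely supported probability measure on $\{p=0\}$ such that $\int P\,d\mu$ and the covariance matrix of $x$ are positive definite. Then there is a measure $\nu$ on $\{p=0\}$ with at most $N(n,d)$ atoms such that
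\[
\int\Phi_x\,d\nu=\int\Phi_x\,d\mu .
\]
\end{lem}
\begin{pf}
Put $T=\int P\,d\mu$. Replace $P$ by $T^{-1/2}PT^{-1/2}$, and each Hermitian matrix $H$, including $\rho$, by $T^{1/2}HT^{1/2}$. Next subtract from $x$ its mean, and change $s$ within $\cA$ so that $p$ stays the same. Both operations transform $\Phi_x$ by an invertible linear map. Thus we may assume
\[
\int x\,d\mu=0,\qquad \int\Phi_x\,d\mu=(I,F),\qquad F>0 .
\]
Write $x_j=\tr D_jP$ and $s=\tr SP$. Then $\tr\rho=1$, $\tr D_j=0$, and the $D_j$ are linearly independent. So they form a model. We give it the weight $g:=FGF$.

Define the multiplier
\[
R(\xi):=g(\xi)\rho-2\sum_j(GF\xi)_jD_j+S .
\]
It is nonnegative, because
\begin{equation}\label{R}
\tr R(\xi)P=G\bigl(F\xi-x(P)\bigr)+p(P).
\end{equation}
From $\int p\,d\mu=0$ we get $\tr S=\tr GF$. Hence every locally unbiased $M$ of finite deviation satisfies
\[
\int g(\xi)\tr\rho M(d\xi)=\tr GF+\int\tr R(\xi)M(d\xi)\ \ge\ \tr GF .
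\]
The effects $\mu(P)P$ with the values $F^{-1}x(P)$ form a locally unbiased measurement which gives equality.

Now take an optimal measurement with at most $N(n,d)$ outcomes $\xi_k$ and nonzero effects $M_k$. Then $\tr R(\xi_k)M_k=0$. By (\ref{R}), every vector in the range of $M_k$ has $p=0$ and $x=F\xi_k$. The assumption on lines gives $M_k=w_kP_k$ with $w_k>0$ and $P_k\in X$.

Let $\nu$ have mass $w_k$ at $P_k$. Then $\int P\,d\nu=I$, and local unbiasedness reads $F^{-1}\int xx^Td\nu=I$.
\end{pf}

The components of $\Phi_x$ always satisfy the linear relation $p=0$ on the zero set. To reach $v(n,d)$, there must be no other relation. The next theorem allows us to arrange this in two stages.

Let $n=n_0+l\ge2$ with $n_0\ge1$ and $l\ge0$. A real symmetric $n\times n$ matrix is called {\it admissible} if its upper left $n_0\times n_0$ block has trace zero.

\begin{thm}\label{two}
Let $u,b\in\cA^{n_0}$, $y\in\cA^l$ and $s,a\in\cA$. Put
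\[
p_0:=s-|u|^2,\qquad p_1:=a+b\cdot u-|y|^2 .
\]
Assume the following conditions.
\begin{itemize}
\item[(1)] $p_0\ge0$ on $X$, and $p_1\ge0$ on $\{p_0=0\}$.
\item[(2)] The set $Z_*:=\{p_0=p_1=0\}$ is finite.
\item[(3)] If $h\in\cA$, $\Gamma$ is admissible and $h+\Gamma(u,y)$ vanishes on $Z_*$, then $h=0$ and $\Gamma=0$.
\end{itemize}
Then $N(n,d)=v(n,d)$.
\end{thm}
\begin{pf}
Write $v=v(n,d)$. The pairs $(h,\Gamma)$ with $\Gamma$ admissible form a space $\mathcal V$ of dimension $v$. For $\epsilon\ge0$ put $x_\epsilon:=(u-\epsilon b/2,\ y)$, and define $\Psi_\epsilon(P)\in\mathcal V^*$ by
\[
\Psi_\epsilon(P)(h,\Gamma):=h(P)+\Gamma(x_\epsilon(P)).
\]
By (3), the vectors $\Psi_0(P)$, $P\in Z_*$, span $\mathcal V^*$. Their positive combinations therefore fill an open cone. So we can choose a probability measure $\mu_0$ with support exactly $Z_*$ such that
\begin{equation}\label{gen}
m_0:=\int\Psi_0\,d\mu_0\ \hbox{ is not in the span of fewer than $v$ of these vectors.}
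\end{equation}
Put $m_\epsilon:=\int\Psi_\epsilon\,d\mu_0$. For small $\epsilon$, it is an interior point of the cone generated by $\Psi_\epsilon(X)$.

\smallskip\noindent
Step 1: We construct a multiplier. For $\epsilon>0$ put
\begin{equation}\label{q}
q_\epsilon:=\frac{s-|u-\epsilon b/2|^2}{\epsilon}+a-|y|^2
=\frac{p_0}{\epsilon}+p_1-\frac{\epsilon|b|^2}4 .
\end{equation}
For $m$ in the above cone, minimize $\int q_\epsilon\,d\mu$ subject to $\int\Psi_\epsilon\,d\mu=m$. The constraint fixes the total mass, so a finitely supported minimizer exists. Let $\mu_\epsilon$ be one for $m=m_\epsilon$.

The minimum is a finite sublinear function of $m$. At the interior point $m_\epsilon$ it has a supporting linear functional $(h_\epsilon,\Gamma_\epsilon)\in\mathcal V$. The function $f_\epsilon:=h_\epsilon+\Gamma_\epsilon(x_\epsilon)$ then satisfies $f_\epsilon\le q_\epsilon$ on $X$, with equality on the support of $\mu_\epsilon$.

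\smallskip\noindent
Step 2: We prove $(h_\epsilon,\Gamma_\epsilon)\to0$. By (1), (\ref{q}) and compactness, $\liminf_{\epsilon\to0}\min_Xq_\epsilon\ge0$. Hence
\[
\int f_\epsilon\,d\mu_0=\int f_\epsilon\,d\mu_\epsilon=\int q_\epsilon\,d\mu_\epsilon\ge-o(1).
\]
On $Z_*$ we have $f_\epsilon\le q_\epsilon\le0$. As $\mu_0$ charges every point of $Z_*$, it follows that $f_\epsilon\to0$ on $Z_*$. The evaluation maps $\mathcal V\to\R^{Z_*}$ converge to an injective map, and the claim follows.

\smallskip\noindent
Step 3: We check the assumptions of Lemma \ref{cert}. The nonnegative function $q_\epsilon-f_\epsilon$ has the form $s_\epsilon-G_\epsilon(x_\epsilon)$, where $s_\epsilon\in\cA$ and
\[
G_\epsilon=(\epsilon^{-1}I_{n_0}\oplus I_l)+\Gamma_\epsilon .
\]
By Step 2, $G_\epsilon>0$ for small $\epsilon$.

At a zero of $q_\epsilon-f_\epsilon$ we have $p_0/\epsilon+p_1=o(1)$. So every limit of such zeros has $p_0=0$ and $p_1\le0$, and belongs to $Z_*$. Lines are connected and their diameters are bounded below. Thus for small $\epsilon$ the zero set contains no line.

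By (3) with $\Gamma=0$, the points of $Z_*$ span the Hermitian matrices. Therefore $\int P\,d\mu_\epsilon=\int P\,d\mu_0>0$.

Pass to a sequence $\epsilon\to0$ along which $\mu_\epsilon$ converges weakly to some $\mu$. This measure is carried by $Z_*$ and has $\int\Psi_0\,d\mu=m_0$. By (\ref{gen}), condition (3) remains true with the support of $\mu$ in place of $Z_*$. Suppose that $c\cdot x_0=c_0$ on this support, with $c\ne0$. Since $n\ge2$, there is $c'\ne0$ for which $cc'^T+c'c^T$ is admissible. Then the function $(c\cdot x_0-c_0)(c'\cdot x_0)$ contradicts (3). So $x_0$ has positive definite covariance under $\mu$, and eventually the same holds for $x_\epsilon$ under $\mu_\epsilon$.

\smallskip\noindent
Step 4: Lemma \ref{cert} gives probability measures $\nu_\epsilon$ on the zeros of $q_\epsilon-f_\epsilon$, with at most $N(n,d)$ atoms, such that $\int\Psi_\epsilon\,d\nu_\epsilon=m_\epsilon$. A limit point is a measure $\nu$ on $Z_*$ with at most $N(n,d)$ atoms and $\int\Psi_0\,d\nu=m_0$. By (\ref{gen}), $N(n,d)\ge v$. Proposition \ref{upper} gives the equality.
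\end{pf}

\section{Sign vectors}\label{s4}
In this section $\rho=I$. For a unit vector $\psi\in\C^\kappa$ put
\[
w(\psi):=({\rm Re}\,\bar\psi_i\psi_j)_{i<j},\qquad r_\kappa:=\frac{1-1/\kappa}2 .
\]
Then
\begin{equation}\label{sign}
|w|^2\le\sum_{i<j}|\psi_i|^2|\psi_j|^2=\frac12\Bigl(1-\sum_i|\psi_i|^4\Bigr)\le r_\kappa .
\end{equation}
Equality holds throughout exactly when $\psi$ is, up to a phase, a sign vector $(\varepsilon_1,\dots,\varepsilon_\kappa)/\sqrt\kappa$ with $\varepsilon_i=\pm1$.

\begin{cor}\label{small}
For $d\ge2$ and $n=\binom d2$, we have $N(n,d)\ge1+\binom d2+\binom d4$. In particular $N(21,7)\ge57>7^2$.
\end{cor}
\begin{pf}
Take $x=w$ and $p=r_d-|w|^2$. On the sign vectors, the components of $\Phi_w$ span the squarefree monomials in $\varepsilon$ of degrees $0$, $2$ and $4$. These monomials are linearly independent. Choose positive weights $\mu$ on the sign vectors so that $\int\Phi_w\,d\mu$ is not in the span of fewer than $1+\binom d2+\binom d4$ of the corresponding vectors $\Phi_w(P)$. Then apply Lemma \ref{cert}.
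\end{pf}

We shall combine such examples by direct sums. Suppose that $a\in\cA$ and $y\in\cA^l$ are block diagonal for an orthogonal decomposition of the space. Write a unit vector as $\psi=\sum_i\sqrt{\lambda_i}\,\psi_i$, with unit vectors $\psi_i$ in the blocks. Then
\begin{equation}\label{sum}
(a-|y|^2)(\psi)=\sum_i\lambda_i\,(a-|y|^2)(\psi_i)+\sum_i\lambda_i\,|y(\psi_i)-y(\psi)|^2 .
\end{equation}

\begin{lem}\label{rigid}
Let $l\ge6$. For some $k\le2100\sqrt l$ there exist $a^\circ\in\cA$ and $y^\circ\in\cA^l$ on $\C^k$ with the following properties.
\begin{itemize}
\item[(1)] $a^\circ-|y^\circ|^2$ is nonnegative and has a finite zero set $Z_1$.
\item[(2)] If $\Gamma$ is a symmetric $l\times l$ matrix and $\Gamma(y^\circ)$ agrees on $Z_1$ with an element of $\cA$, then $\Gamma$ is a scalar matrix.
\end{itemize}
\end{lem}
\begin{pf}
Let $q\ge1$ be the largest integer with $\binom{4q}2\le l$, and put $\kappa=4q$. Then $6q^2\le l<28q^2$.

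A {\it block} is a copy of $\C^\kappa$ with
\[
y^\circ=Ow+c,\qquad a^\circ=r_\kappa+2c\cdot Ow+|c|^2,
\]
where $O:\R^{\binom\kappa2}\to\R^l$ is a linear isometry and $c\in\R^l$. On a block, $a^\circ-|y^\circ|^2=r_\kappa-|w|^2$. We take a direct sum of blocks whose vectors $c$ are at mutual distance at least $2$. Then the ranges of $y^\circ$ on different blocks are disjoint. By (\ref{sign}) and (\ref{sum}), property (1) holds, and $Z_1$ consists of the sign vectors of the individual blocks.

It remains to choose the isometries. Let $\Gamma$ be as in (2), and for a given block put $\Gamma'=O^T\Gamma O$. On sign vectors, the elements of $\cA$ have degree at most two in $\varepsilon$. So the coefficients of degree four in $\Gamma(y^\circ)$ vanish:
\begin{equation}\label{four}
\Gamma'_{i_1i_2,\,i_3i_4}+\Gamma'_{i_1i_3,\,i_2i_4}+\Gamma'_{i_1i_4,\,i_2i_3}=0\qquad(i_1<i_2<i_3<i_4).
\end{equation}
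Divide $\{1,\dots,\kappa\}$ into consecutive intervals $I_1,\dots,I_4$ of length $q$, and take $i_t\in I_t$. Together with $O$, use a second block in which the signs of the coordinates indexed by $I_1\times I_2$ are reversed. This changes the sign of the first term of (\ref{four}) only. Hence that term is zero.

Let $Y_1,Y_2\subset\R^l$ be orthogonal subspaces of dimension at most $q^2$. Choose $O$ so that the images of the coordinate spaces of $I_1\times I_2$ and $I_3\times I_4$ contain $Y_1$ and $Y_2$ respectively. Then these two blocks force $\Gamma Y_1\perp Y_2$.

Consider three orthogonal involutions of $\R^l$: the sign change of the first coordinate, the permutation $(1\,2)(3\,4)\cdots$, and the permutation $(2\,3)(4\,5)\cdots$. For each of them, split the two eigenspaces into subspaces of dimension at most $q^2$. At most $29$ pieces are needed, so there are at most $210$ pairs of pieces from opposite eigenspaces. Use two blocks for each pair.

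Then $\Gamma$ commutes with all three involutions. By the first one, the first basis vector is an eigenvector of $\Gamma$. The other two generate a transitive permutation group, so $\Gamma$ is scalar. The total dimension is at most $3\cdot210\cdot2\cdot4q\le2100\sqrt l$.
\end{pf}

\section{Sharpness of the upper bound}\label{s5}
\begin{thm}\label{main}
Assume that $n\ge6$ and $d\ge3\cdot10^6\sqrt n$, or that $6\le n\le11$ and $d\ge5000$. Then
\[
N(n,d)=d^2+\frac{n(n+1)}2-1 .
\]
\end{thm}
We shall apply Theorem \ref{two} with $n_0=6$. First we define $p_0$.

Write $d=3m+5j-2$ with $j\in\{0,1,2\}$. For $t=1,\dots,m$ define sets of monomials in $z=(z_1,z_2,z_3)$ by
\[
B_t:=\begin{cases}\{1,z_1,z_2\}&(t\le j)\\ \{1\}&(t>j),\end{cases}
\qquad B_t^+:=B_t\cup z_1B_t\cup z_2B_t\cup z_3B_t .
\]
The set $B_t^+$ has $9$ or $4$ elements. The larger sets serve only to reach every residue of $d$ modulo $3$.

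Let $\tilde\cH$ be the complex space with coordinates $\psi_{t,\beta}$, $\beta\in B_t^+$. Its dimension is $4m+5j=d+m+2$. Define linear maps from $\tilde\cH$ to $\C^{m+2j}$ by
\[
L_0\psi:=(\psi_{t,\beta})_{t,\ \beta\in B_t},\qquad
L_\alpha\psi:=(\psi_{t,z_\alpha\beta})_{t,\ \beta\in B_t}\quad(\alpha=1,2,3).
\]
We use the Hermitian forms
\[
\langle\psi|\rho|\psi\rangle:=\sum_{\alpha=1}^3|L_\alpha\psi|^2,\qquad s:=|L_0\psi|^2,\qquad
u:=\bigl(\langle L_0\psi|L_\alpha\psi\rangle\bigr)_{\alpha}\in\C^3=\R^6 .
\]
Restrict them to a $d$-dimensional subspace $\cH\subset\tilde\cH$ on which $\rho>0$. On the corresponding set $X$,
\[
p_0=s-|u|^2=\sum_{\alpha=1}^3\Bigl(|L_0\psi|^2|L_\alpha\psi|^2-|\langle L_0\psi|L_\alpha\psi\rangle|^2\Bigr)\ge0 .
\]
The zeros are of two kinds. Those with $L_0\psi=0$ form a set $X_0$, on which $u=0$. The others form a set $Z$. They satisfy $L_\alpha\psi=z_\alpha L_0\psi$ for some $z\in\C^3$, which means that
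\begin{equation}\label{par}
\psi_{t,\beta}=\chi_t\,\beta(z),\qquad 0\ne\chi\in\C^m .
\end{equation}

Fix a list $e_1,\dots,e_d$ of distinct coordinates of $\tilde\cH$ which begins with all the components of $L_0\psi$. For a given $k$, let $\cA_0$ be the space of Hermitian forms in $e_1,\dots,e_{d-k}$. The following proposition is proved in the Appendices.

\begin{prop}\label{section}
Let $d\ge5000$, $0\le k\le d/1000$ and $0\le l\le d^2/2000$. There exist a $d$-dimensional subspace $\cH$, on which $\rho>0$ and $e_1,\dots,e_d$ are linearly independent, and $y\in\cA_0^l$, such that the following hold.
\begin{itemize}
\item[(1)] $Z$ is finite.
\item[(2)] The restrictions to $Z$ of the functions $b\cdot u$, $b\in\cA^6$, form a space of dimension at least $3d^2/2$.
\item[(3)] Let $h\in\cA$ and let $\Gamma$ be admissible. If $l\ge6$, assume also that the lower right $l\times l$ block of $\Gamma$ is scalar. If $h+\Gamma(u,y)$ vanishes at $3d^2/2$ or more points of $Z$, then $h=0$ and $\Gamma=0$.
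\end{itemize}
\end{prop}

\begin{pf}[Proof of Theorem \ref{main}]
Put $l=n-6$. If $l\ge6$, take $k,a^\circ,y^\circ,Z_1$ from Lemma \ref{rigid}. If $l\le5$, put $k=0$, $a^\circ=0$, $y^\circ=0$ and $Z_1=\emptyset$. In both cases Proposition \ref{section} applies and gives $\cH$ and $y$.

Give $\cH$ the inner product defined by $\rho$, and put
\[
K:=\{\psi\in\cH: e_1=\dots=e_{d-k}=0\}.
\]
Then $\dim K=k$ and $L_0=0$ on $K$. Identify $K$ isometrically with $\C^k$, so that $Z_1\subset X_0$. Extend $a^\circ$ and $y^\circ$ by zero blocks on $K^\perp$. The forms $y$ are also block diagonal for $K\oplus K^\perp$, and their blocks on $K$ are zero.

Property (3) of Proposition \ref{section} states that finitely many linear maps are injective. So it still holds for $y':=y+\tau y^\circ$ if $\tau>0$ is small. Let $\Pi$ be the orthogonal projection onto $K^\perp$, take $C>\max_X|y|^2$, and put
\[
a:=\tau^2a^\circ+C\,\|\Pi\psi\|^2 .
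\]
By (\ref{sum}), $a-|y'|^2$ is nonnegative on $X$, and its zero set is $Z_1$.

Let $\mathcal L\subset\R^Z$ be the space in property (2), and consider the polyhedron
\[
\{f\in\mathcal L:\ a-|y'|^2+f\ge0\hbox{ on }Z\}.
\]
It contains $0$ and contains no affine line. Hence it has a vertex $f=b\cdot u$. At a vertex, equality holds on a set $Z_2\subset Z$ of at least $\dim\mathcal L\ge3d^2/2$ points.

Put $p_1:=a+b\cdot u-|y'|^2$. Since $u=0$ on $X_0$, the function $p_1$ is nonnegative on $\{p_0=0\}=X_0\cup Z$. Its zeros there form the finite set $Z_*=Z_1\cup Z_2$. Thus conditions (1) and (2) of Theorem \ref{two} hold.

Finally let $h+\Gamma(u,y')$ vanish on $Z_*$, with $\Gamma$ admissible. On $Z_1$ we have $u=0$ and $y'=\tau y^\circ$. So if $l\ge6$, Lemma \ref{rigid} shows that the lower right block of $\Gamma$ is scalar. Property (3), applied on $Z_2$, now gives $h=0$ and $\Gamma=0$. This is condition (3) of Theorem \ref{two}.
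\end{pf}

\begin{cor}
There is an absolute constant $c>0$ such that, for all $6\le n\le d^2-1$,
\[
c(d^2+n^2)\le N(n,d)\le d^2+n^2 .
\]
\end{cor}
\begin{pf}
The upper bound follows from Proposition \ref{upper}. Put $n_1=\lfloor d^2/(9\cdot10^{12})\rfloor$. If $n\le n_1$, use Theorem \ref{main}. If $6\le n_1<n$, Lemma \ref{mono} and Theorem \ref{main} give $N(n,d)\ge n_1^2/2$, which is of order $d^4$. Only finitely many pairs $(n,d)$ remain.
\end{pf}

\section{The $(d^2-1)$-parameter model}\label{s6}
When $n\ge d(d+1)/\sqrt2$, Proposition \ref{upper} shows that $N(n,d)<v(n,d)$. For the full model, the second bound of that proposition has the correct leading term.

\begin{thm}\label{full}
For $d\ge2$,
\[
486\binom{\lfloor(d-1)/3\rfloor}4\le N(d^2-1,d)\le\frac{d^2(d+1)^2}4 .
\]
In particular, $N(d^2-1,d)=d^4/4+O(d^3)$.
\end{thm}
\begin{pf}
Only the lower bound remains to be proved. We use a grid of zeros, as in Refs.~\cite{RS,DK}.

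Take $\rho=I$ and $x_j=\tr D_jP$, where the $D_j$ form an orthonormal basis of the traceless Hermitian matrices. Then $x$ is injective on $X$, and $p:=1-1/d-|x|^2$ vanishes identically. The complex span of the components of $\Phi_x$ contains all the monomials $\psi_a\psi_b\bar\psi_c\bar\psi_e$.

Put $q=\lfloor(d-1)/3\rfloor$. Divide the coordinates into $\psi_0$, triples $(\psi_{i,r})_{r\in\mathbf Z/3}$ for $1\le i\le q$, and at most two remaining coordinates $\psi_*$. Consider
\[
f:=\sum_{i,r}|\psi_{i,r}^2-\psi_0\psi_{i,r+1}|^2+\sum_*|\psi_*|^4 .
\]
At a zero of $f$ we have $\psi_0\ne0$. If we scale so that $\psi_0=1$, each triple is either zero or $(\zeta_i,\zeta_i^2,\zeta_i^4)$ with $\zeta_i^7=1$. So $f$ has finitely many zeros in $X$.

The zeros in which no triple vanishes form a copy of the group $(\mathbf Z/7)^q$. Take the monomials $\psi_a\psi_b\bar\psi_c\bar\psi_e$ whose factors come from four different triples. Their number is $r:=6\cdot3^4\binom q4$. The numbers $0,\pm1,\pm2,\pm4$ are distinct modulo $7$. So, up to a common constant factor, these monomials are distinct characters of the group. Hence the vectors $\Phi_x(P)$ with $f(P)=0$ span a space of dimension at least $r$.

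Choose a probability measure $\mu_0$ on the zeros of $f$ whose moment $\int\Phi_x\,d\mu_0$ is not in the span of fewer than $r$ of these vectors. Any measure with the same moment gives $f$ the integral zero, and therefore has at least $r$ atoms.

The moments of probability measures with fewer than $r$ atoms form a compact set. Thus the same conclusion holds for $\mu=(1-t)\mu_0+t\mu_1$ with small $t>0$, where $\mu_1$ is a finitely supported probability measure whose atoms span the Hermitian matrices. Lemma \ref{cert} applies to $p$ and $\mu$, and gives $N(d^2-1,d)\ge r$.
\end{pf}

\section{Conclusions}
The worst case number of outcomes of an optimal measurement is exactly $d^2+n(n+1)/2-1$ when $n\ge6$ and $d\ge3\cdot10^6\sqrt n$. It has order $d^2+n^2$ for all $6\le n\le d^2-1$. In the models which need more than $d^2$ outcomes, no extreme measurement is optimal, so randomization cannot be avoided.

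For $n=1$ the spectral measurement of the SLD is optimal, and $d$ outcomes suffice. The cases $2\le n\le5$ are not settled here. Our results concern exact attainment: with fewer outcomes there is a positive loss, but we have not estimated its size.

\appendix
\bigskip\noindent{\LARGE\bf Appendices}

\section{General linear sections}\label{aA}
We keep the notation of \S\ref{s5}, with $d\ge5000$ and hence $m\ge1664$. Put
\[
\Omega:=\{\omega=(z,\chi):\chi_1=1\}\cong\C^{m+2},
\]
and let $\psi(\omega)$ be the vector (\ref{par}). This embeds $\Omega$ in the projective space of $\tilde\cH$. The closure of the image is an irreducible variety of dimension $m+2$ which lies in no hyperplane. Let $\delta$ be its degree. A $d$-dimensional subspace $E\subset\tilde\cH$ has codimension $m+2$. We put
\[
Z_E:=\{\omega\in\Omega:\psi(\omega)\in E\}.
\]

We use the following classical theorem. See Ref.~\cite{ACGH}, Chapter III, \S1, for curves. The general case reduces to that one by Bertini's theorem.

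\begin{thm}[General and uniform position]\label{up}
There is a nonempty Zariski open set $\cG$ of $d$-dimensional subspaces with the following properties. Each $E\in\cG$ meets the variety transversally in $\delta$ points, all of which belong to the image of $\Omega$. Any $d$ of these points are linearly independent. The covering space $\tilde\cG$ of pairs consisting of $E\in\cG$ and an ordering of $Z_E$ is a connected complex manifold.
\end{thm}

The theorem stays true if $\cG$ is replaced by a smaller nonempty Zariski open set.

The first $d$ points of $Z_E$ determine $E$, and $\dim\cG=d(m+2)=\dim\Omega^d$. Hence the map $\tilde\cG\to\Omega^d$ is dominant, and
\begin{equation}\label{dom}
\hbox{its image contains a nonempty Zariski open subset of }\Omega^d .
\end{equation}

We shrink $\cG$ so that three more properties hold for all $E\in\cG$.
\begin{itemize}
\item[$\circ$] $e_1,\dots,e_d$ are linearly independent on $E$.
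\item[$\circ$] $\rho>0$ on $E$. This is possible because $\ker\rho$ has dimension $m<m+2$.
\item[$\circ$] The $z$-components of any three points of $Z_E$ are linearly independent over $\C$. This is possible by (\ref{dom}) and the connectedness of $\tilde\cG$.
\end{itemize}
For $\cH=E$, the set $Z$ of \S\ref{s5} is identified with $Z_E$.

\begin{lem}\label{unif}
Let $f_1,\dots,f_r$ be real analytic functions on $\Omega$. If they are linearly independent on $Z_E$ for one $E\in\cG$, then for almost all $E$ they are linearly independent on every $r$-point subset of $Z_E$. If the functions also depend real analytically on a parameter in a real vector space, the same holds for pairs consisting of $E$ and the parameter.
\end{lem}
\begin{pf}
The determinant of the values at the first $r$ points is a real analytic function on the connected manifold $\tilde\cG$, or on its product with the parameter space. It is not identically zero, so its zero set has measure zero. The covering $\tilde\cG\to\cG$ is finite.
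\end{pf}

Let $U$ be the complex span of the coordinates of $\psi(\omega)$, regarded as polynomials on $\Omega$. Put
\[
zU:=z_1U+z_2U+z_3U,\qquad W:=U+zU .
\]
Then $\dim W\le16m+40$. A subscript $E$ denotes restriction to $Z_E$. Thus $\dim U_E=d$.

\begin{lem}\label{star}
We have $\delta\ge\binom{m+2}3$. For almost all $E$, $\dim(zU)_E\ge3d/2$, and the products of two Hermitian forms in $\chi$ span a space of dimension at least $\binom{m+2}3$ on $Z_E$.
\end{lem}
\begin{pf}
Choose affine functions $\ell_1,\dots,\ell_{m+2}$ on $\C^3$ such that any three have exactly one common zero, no four have a common zero, and none vanishes at the origin. Choose linear forms $\phi_1,\dots,\phi_{m+2}$ in $\chi$ such that any $m$ of $\chi_1,\phi_1,\dots,\phi_{m+2}$ are independent.

The equations
\[
\ell_t(z)\,\phi_t(\chi)=0\qquad(1\le t\le m+2)
\]
are linear in $\psi(\omega)$. They have one solution $\omega_T$ for each three-element set $T$ of indices. At $\omega_T$ we have $\ell_t=0$, $\phi_t\ne0$ for $t\in T$, and $\ell_t\ne0$, $\phi_t=0$ for $t\notin T$. The Jacobian at $\omega_T$ is nonsingular. Perturbing the linear equations, we find $E\in\cG$ such that $Z_E$ has a point arbitrarily close to each $\omega_T$. This proves the bound on $\delta$. By Lemma \ref{unif}, it now suffices to prove the two dimension bounds on the set $\{\omega_T\}$.

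For $T=\{t_1,t_2,t_3\}$ and a suitable $c\in\C$, the product $|\phi_{t_1}|^2\,{\rm Re}(c\,\bar\phi_{t_2}\phi_{t_3})$ is nonzero at $\omega_T$ and zero at all the other solutions. This gives the last assertion.

Let $J$ be the set of the last four indices. Consider the $6(m-2)$ functions $\phi_t\ell_i\ell_{i'}$, where $t\notin J$ and $\{i,i'\}$ is a two-element subset of $J$. Among the points $\omega_T$ with $|T\cap J|=2$, such a function is nonzero exactly for $T=\{t\}\cup(J\setminus\{i,i'\})$. So these functions are linearly independent.

Since $\phi_t\ell_t=0$ at every solution and $\ell_t(0)\ne0$, we can remove the constant term of $\ell_i\ell_{i'}$ by subtracting a multiple of $\ell_t$. The resulting functions lie in $zU$. Finally, $6(m-2)\ge2d-28\ge3d/2$.
\end{pf}

Since $m\ge1664$ and $d\le3m+8$, we obtain
\begin{equation}\label{big}
\delta\ge\binom{m+2}3>277m^2>\max\{(\dim W)^2+\dim W,\ 22d^2\}.
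\end{equation}

The next lemma allows us to treat $\omega$ and $\bar\omega$ as independent points.

\begin{lem}\label{pair}
Let $f_1,\dots,f_r$ be linear combinations of functions $f(\omega)\overline{f'(\omega')}$ with $f,f'\in W$. Assume that they are linearly independent on $Z_E\times Z_{E'}$ for some $E,E'\in\cG$. Then the functions $f_i(\omega,\omega)$ are linearly independent on $Z_E$ for almost all $E$.
\end{lem}
\begin{pf}
Note that $r\le(\dim W)^2$. Let $r_0$ be the maximum of $\dim W_E$ over $\cG$. By Lemma \ref{unif}, almost every $E$ has the following property: an element of $W$ which vanishes at $r_0$ points of $Z_E$ vanishes on all of $Z_E$. The assumption of the lemma is an open condition, so we may suppose that both $E$ and $E'$ have this property.

We choose successively distinct points $\omega_1,\dots,\omega_r\in Z_E$ and distinct points $\omega_1',\dots,\omega_r'\in Z_{E'}$ such that the vectors $(f_i(\omega_t,\omega'_t))_i$ are linearly independent. Suppose that some step were impossible. Then a nontrivial combination of the $f_i$ would vanish on all pairs of unused points. By (\ref{big}), at least $r_0$ points are unused on each side. Applying the above property in each variable in turn, the combination would vanish on $Z_E\times Z_{E'}$. This is a contradiction.

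Therefore $\det(f_i(\omega_t,\omega'_t))$, formed from the first $r$ points of two orderings, is not identically zero on $\tilde\cG\times\tilde\cG$. It is holomorphic in the first factor and antiholomorphic in the second. Since $\tilde\cG$ is connected, such a function cannot vanish identically on the diagonal. Now apply Lemma \ref{unif}.
\end{pf}

Put $\sigma(\omega,\omega'):=\langle L_0\psi(\omega')|L_0\psi(\omega)\rangle$, which is holomorphic in $\omega$, and $\sigma:=\sigma(\omega,\omega)>0$. Let $Q_1,\dots,Q_{20}$ be a basis of the traceless real quadratic forms on $\C^3=\R^6$.

\begin{lem}\label{good}
Almost all $E$ have the following properties.
\begin{itemize}
\item[(1)] The multiplication map $W_E\otimes\overline{W_E}\to\C^{Z_E}$ is injective.
\item[(2)] The $d^2+20$ functions $|z|^2e_a\bar e_b$ and $\sigma Q_i(z)$ are linearly independent on $Z_E$.
\item[(3)] A nonzero real linear form in $z$ vanishes at no more than five points of $Z_E$.
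\end{itemize}
\end{lem}
\begin{pf}
For (1), choose elements of $W$ which restrict to a basis of $W_E$ for almost all $E$. Apply Lemma \ref{pair} to their products $f(\omega)\overline{f'(\omega')}$. Property (3) follows from (\ref{dom}) and Lemma \ref{unif}, applied to the six real coordinates of $z$.

For (2), write $Q_i(z)=\tilde Q_i(z,\bar z)$ with complex quadratic forms $\tilde Q_i$ on $\C^6$, and put $z\cdot\bar z':=\sum_\alpha z_\alpha\bar z'_\alpha$. The functions
\begin{equation}\label{pol}
(z\cdot\bar z')\,e_a(\omega)\overline{e_b(\omega')},\qquad \tilde Q_i(z,\bar z')\,\sigma(\omega,\omega')
\end{equation}
have the form required in Lemma \ref{pair}, because $z_\alpha L_0\psi(\omega)=L_\alpha\psi(\omega)$. So it suffices to find one pair $E,E'$ for which they are independent on $Z_E\times Z_{E'}$.

In the variables $(\omega,\bar\omega')$, the equation $z\cdot\bar z'=0$ defines an irreducible variety which projects onto each factor. On this variety, $\sigma(\omega,\omega')$ is not identically zero. The $\tilde Q_i$ are linearly independent on it, since their span does not contain $z\cdot\bar z'$.

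Take twenty general points $(\omega_t,\bar\omega'_t)$ of this variety. Then the matrix $(\tilde Q_i(z_t,\bar z'_t)\sigma(\omega_t,\omega'_t))$ is nonsingular. By (\ref{dom}), there are $E,E'\in\cG$ with all $\omega_t\in Z_E$ and all $\omega'_t\in Z_{E'}$.

Suppose that a combination of the functions (\ref{pol}) vanishes on $Z_E\times Z_{E'}$. Evaluation at the twenty pairs shows that the coefficients of the $\tilde Q_i$ are zero. What remains is
\[
(z\cdot\bar z')\sum_{a,b}c_{ab}\,e_a(\omega)\overline{e_b(\omega')}=0 .
\]
For fixed $\omega\in Z_E$, the first factor vanishes for at most two points $\omega'\in Z_{E'}$, and the other points span $E'$. Hence $\sum_ac_{ab}e_a(\omega)=0$ for all $b$ and all $\omega\in Z_E$. So all $c_{ab}$ are zero.
\end{pf}

\section{Proof of Proposition \ref{section}}\label{aB}
For a Hermitian form $h$ in $e_1,\dots,e_d$, let $\hat h(\omega)$ be its value at the unnormalized vector $\psi(\omega)$. Let $A$ and $A_0$ be the real spaces of functions on $Z_E$ obtained in this way from $\cA$ and $\cA_0$.

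We have $\langle\psi(\omega)|\rho|\psi(\omega)\rangle=|z|^2\sigma$. So at the corresponding point of $X$,
\[
h=\frac{\hat h}{|z|^2\sigma},\qquad u=\frac z{|z|^2},
\]
where $z$ is regarded as a vector of $\R^6$. An admissible matrix can be written as $\Gamma(u,y)=Q(u)+u\cdot Cy+\Delta(y)$ with $Q$ traceless. Then, on $Z_E$,
\begin{equation}\label{hom}
|z|^4\sigma\,\bigl(h+\Gamma(u,y)\bigr)=|z|^2\hat h+\sigma Q(z)+z\cdot C\hat y+\Delta(\hat y)/\sigma .
\end{equation}

Call $E\in\cG$ {\it good} if it has the properties in Lemmas \ref{star} and \ref{good}. Almost all $E$ are good. For a good $E$, property (1) of the proposition holds. The functions $b\cdot u$ are, up to a common nonvanishing factor, the functions $\hat b\cdot z$. Their complex span contains the products of $(zU)_E$ with $\overline{U_E}$. By Lemma \ref{star} and Lemma \ref{good}(1), these span a space of dimension at least $3d^2/2$. So property (2) also holds.

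It remains to prove (3). In Steps 1 to 3, a good $E$ is fixed.

\medskip\noindent
Step 1: We prove that, for every nonzero real linear form $\zeta$ in $z$,
\begin{equation}\label{expand}
\dim(|z|^2A+\zeta A_0)\ge d^2+\frac{d^2}{200}.
\end{equation}
Complexify, and work in $W_E\otimes\overline{W_E}$ by Lemma \ref{good}(1). Let $\pi:W_E\to W_E/U_E$ be the quotient map. The quotient has dimension $e\ge d/2$.

The map $\pi\otimes\bar\pi$ annihilates $\zeta A_0$. By Lemma \ref{good}(1) and (3), $\dim\zeta A_0\ge(d-k)^2-5$.

The image of $|z|^2A$ under $\pi\otimes\bar\pi$ is the range of
\[
\Theta:=\sum_{\alpha=1}^3T_\alpha\otimes\bar T_\alpha,\qquad T_\alpha:U_E\to W_E/U_E,\quad T_\alpha f=\pi(z_\alpha f).
\]
The ranges of the $T_\alpha$ span the quotient. So we can choose inner products for which $\sum_\alpha T_\alpha T_\alpha^*=I$. Then $\|\Theta\|\le3$, and
\[
\tr\Theta^*\Theta=\sum_{\alpha,\beta}|\tr T_\alpha^*T_\beta|^2\ge\sum_\alpha(\tr T_\alpha^*T_\alpha)^2\ge\frac{e^2}3 .
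\]
Hence the rank of $\Theta$ is at least $e^2/27\ge d^2/108$. The left side of (\ref{expand}) is therefore at least $(d-k)^2-5+d^2/108$. Since $k\le d/1000$, (\ref{expand}) follows.

\medskip\noindent
Step 2: We find $y\in\cA_0^l$ such that the sum of the first three terms on the right of (\ref{hom}) vanishes on $Z_E$ only when $h$, $Q$ and $C$ are all zero.

We choose the components one by one. Suppose that $y_1,\dots,y_i$ have been chosen, with $i<l$. Let $\mathcal S_i$ be the span of $|z|^2A$, the twenty functions $\sigma Q_t(z)$, and the products of $\hat y_1,\dots,\hat y_i$ with real linear forms in $z$. Assume that $\dim\mathcal S_i=d^2+20+6i$. For $i=0$ this is Lemma \ref{good}(2).

For $f\in A_0$ consider the linear map
\[
\Lambda_f:(\R^6)^*\to\R^{Z_E}/\mathcal S_i,\qquad \zeta\mapsto\zeta f .
\]
We need one $f$ for which it is injective. We use the argument of Flanders~\cite{Fl}. Let $\Lambda_{f_0}$ have the largest rank, and suppose that $\Lambda_{f_0}\zeta=0$ with $\zeta\ne0$. Then $\Lambda_f\zeta$ belongs to the range of $\Lambda_{f_0}$ for every $f$, since otherwise $\Lambda_{f_0+tf}$ would have larger rank for small $t\ne0$. Therefore
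\[
\dim(|z|^2A+\zeta A_0)\le\dim\mathcal S_i+5\le d^2+6l+19 .
\]
As $l\le d^2/2000$, this contradicts (\ref{expand}). So we can take $\hat y_{i+1}=f_0$.

\medskip\noindent
Step 3: We treat the last term of (\ref{hom}). If $l=0$ there is nothing to do. Let $\mathcal S$ be the sum of $\sigma|z|^2A$ and the six spaces $\sigma\zeta A$, where $\zeta$ runs over the real coordinates of $z$. Then $\dim\mathcal S\le7d^2$. Since $\sigma\zeta\in A$, the space $\mathcal S$ contains $\sigma$ times each of the first three terms on the right of (\ref{hom}), for every $y$.

We find $y\in\cA_0^l$ such that $\Delta(\hat y)\in\mathcal S$ implies $\Delta=0$, for the matrices $\Delta$ allowed in the proposition.

The space $A_0$ contains the Hermitian forms in $\chi$. By Lemma \ref{star} and (\ref{big}), the squares of its elements span a space of dimension greater than $22d^2$. So we can choose $f_1,\dots,f_{15}\in A_0$ successively with
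\[
f_i^2\notin\mathcal S+f_1A_0+\dots+f_{i-1}A_0 .
\]
Let $\lambda_i$ be a linear functional which annihilates the space on the right and has $\lambda_i(f_i^2)=1$.

Put $l'=\min(l,5)$. Choose $c_1,\dots,c_{15}\in\R^{l'}\subset\R^l$ such that the matrices $c_ic_i^T$ span the symmetric $l'\times l'$ matrices. For $\hat y=\sum_it^if_ic_i$ we have
\[
t^{-2i}\lambda_i\bigl(\Delta(\hat y)\bigr)\to\Delta(c_i)\qquad(t\to0).
\]
The linear map $\Delta\mapsto(\Delta(c_i))_i$ is injective on all symmetric matrices if $l\le5$, and on scalar matrices if $l\ge6$. Hence a small $t>0$ gives the required $y$.

\medskip\noindent
Step 4: The conditions on $y$ in Steps 2 and 3 define nonempty Zariski open subsets of the real vector space $\cA_0^l$. So some $y$ satisfies both. For this $y$, the right side of (\ref{hom}) vanishes on $Z_E$ only when $h,Q,C,\Delta$ are all zero.

The allowed quadruples $(h,Q,C,\Delta)$ form a space which does not depend on $E$ or $y$. Its dimension is
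\[
r\le d^2+20+6l+15\le 3d^2/2 .
\]
The right side of (\ref{hom}) is real analytic in $(\omega,y)$. By Lemma \ref{unif}, for almost all pairs $(E,y)$, no nonzero quadruple gives a function which vanishes at $r$ points of $Z_E$. Choose such a pair with $E$ good, and put $\cH=E$. Then all three properties hold. \hfill$\Box$

\end{document}
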